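# A short proof of the oracle property for penalized weighted log-rank statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Johnson's (2008) theorem on the existence, sparsity and asymptotic normality of penalized weighted log-rank estimators. The setting is his: a fixed number of bounded covariates, a smooth error density, weights of bounded variation and a finite upper limit of integration. We prove the asymptotic linearity of the rank statistic, which he takes from earlier work, using one exact identity and textbook facts on empirical processes. Each part of the theorem then takes a few lines. Read literally, the original statement is false, so we make three amendments and show that none can be dropped. The sign of zero ranges over $[-1,1]$, the slope matrix of the important variables is nonsingular, and one limit imposed on the penalty holds locally uniformly.

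KEY WORDS: Accelerated failure time model; Asymptotic linearity; Non-smooth estimating function; Rank regression; Variable selection.

## 1 Introduction

Penalization allows one to choose variables and estimate their effects in a single step. When the response is a censored failure time, it may be applied in the linear model

$$Y_i=\beta_0^TX_i+\epsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

where $X_i$ is a $d$-vector and the errors have an unknown distribution function $F$. One observes $X_i$, $Z_i=\min(Y_i,C_i)$ and $\Delta_i=I(Y_i\le C_i)$, where $C_i$ is a censoring variable. Johnson (2008) added the derivative of a penalty to the weighted log-rank estimating function. His Theorem 1 asserts that the resulting estimator has the oracle property of Fan and Li (2001).

A proof has two parts. The harder part shows that the rank statistic, although discontinuous, is asymptotically linear near $\beta_0$. Tsiatis (1990) and Ying (1993) established this by counting-process methods, and Johnson relies on the version in Strawderman (2005). Nan, Kalbfleisch and Yu (2009) gave an empirical-process proof that also covers missing covariates. It uses convergence rates for the estimated weight and risk-set mean, as well as derivatives of their limits.

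The other part concerns the penalty. Johnson (2008) uses mean-value expansions and Brouwer's theorem, the latter for a function that is not continuous. In a correction crediting H. Bondell, he acknowledged mistakes in the proof and widened the definition of a solution (Johnson, undated). The simplest treatment we know is that of Johnson, Lin and Zeng (2008), who exhibit an explicit approximate zero-crossing but take asymptotic linearity as a hypothesis.

Our aim is to prove both parts briefly. We write the rank statistic exactly as a sum of terms whose mean at $\beta_0$ is zero, whatever functions are substituted for the weight and the risk-set mean. These two estimated functions then require no rate of convergence and no expansion. We use no martingale theory, fixed-point theorem or Taylor expansion of the penalty.

Section 2 defines the estimator, Section 3 states the results, and Section 4 credits the ideas we borrow. The conditions are in Appendix 1 and the whole proof is in Appendix 2. Appendix 3 serves only to justify the amendments.

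## 2 Methods

Let $e_i(\beta)=Z_i-\beta^TX_i$ and

$$S^{(0)}(t,\beta)=n^{-1}\sum_{i=1}^n I\{e_i(\beta)\ge t\},\qquad S^{(1)}(t,\beta)=n^{-1}\sum_{i=1}^n X_iI\{e_i(\beta)\ge t\}.$$

The risk-set mean is $\tilde X=S^{(1)}/S^{(0)}$, with $0/0=0$. For a possibly random weight $W$, the weighted log-rank statistic is

$$U_W(\beta)=\sum_{i=1}^n\Delta_i\,g_\beta\{e_i(\beta),X_i\},\qquad g_\beta(t,x)=I(t\le\tau)W(t,\beta)\{x-\tilde X(t,\beta)\}. \tag{2}$$

Here $\tau$ is the upper limit of integration in Johnson's condition A6. It appears in both of his limiting matrices, although his display of $U_W$ suppresses it.

Let $q_\lambda$ be the derivative of the penalty. The penalized statistic has components

$$U^P_{Wj}(\beta)=U_{Wj}(\beta)+n\,q_{\lambda_n}(|\beta_j|)\,\sigma_j, \tag{3}$$

where $\sigma_j=\operatorname{sgn}(\beta_j)$ if $\beta_j\ne0$, and $\sigma_j$ may be any number in $[-1,1]$ if $\beta_j=0$. We call $\hat\beta$ a *$\sqrt n$-consistent solution* if $\hat\beta=\beta_0+O_p(n^{-1/2})$ and $n^{-1/2}U^P_W(\hat\beta)=o_p(1)$ for some such choice of the $\sigma_j$.

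## 3 Asymptotic Results

Order the variables so that $\beta_{0j}\neq0$ exactly when $j\le d_N$. A subscript 1 on a vector denotes its first $d_N$ components, and a subscript 11 on a matrix denotes its leading $d_N\times d_N$ block. Our condition on the penalty is as follows.

**Q.** For every $M>0$,

(i) $\sqrt n\sup_{|b-\beta_{0j}|\le Mn^{-1/2}}|q_{\lambda_n}(|b|)|\to0$ and $q'_{\lambda_n}(|\beta_{0j}|)\to0$ for $j\le d_N$;

(ii) $\sqrt n\inf_{|b|\le Mn^{-1/2}}q_{\lambda_n}(|b|)\to\infty$.

*Remark 1.* Condition Q(ii) follows from Johnson's Q1(i) and Q1(iii). Condition Q(i) is his Q1(ii) with the first limit made locally uniform. His proof takes $q'_{\lambda_n}\to0$ uniformly on the same neighbourhoods, which together with Q1(ii) implies Q(i). We do not need his requirement that $q'_{\lambda_n}\to0$ near zero, which fails for hard thresholding. Both SCAD and hard thresholding satisfy Q when $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.

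Let $h$ be the hazard function of $\epsilon$, and let $T=Z-\beta_0^TX$. Write $w(t)$ for the limit of $W(t,\beta_0)$, and put

$$\bar x(t)=E(X\mid T\ge t),\qquad V(t)=E[I(T\ge t)\{X-\bar x(t)\}\{X-\bar x(t)\}^T],$$

$$A_W=\int_{-\infty}^\tau w(t)V(t)h'(t)\,dt,\qquad B_W=\int_{-\infty}^\tau w(t)^2V(t)h(t)\,dt. \tag{4}$$

These are Johnson's matrices in integral form; see Appendix 1. For $j\le d_N$, let the vector $b_1$ have entries $q_{\lambda_n}(|\beta_{0j}|)\operatorname{sgn}(\beta_{0j})$, and let the diagonal matrix $\Sigma_{11}$ have entries $q'_{\lambda_n}(|\beta_{0j}|)\operatorname{sgn}(\beta_{0j})$.

**Theorem 1.** *Suppose that Q and conditions A1–A8 of Appendix 1 hold, and that $A_{W11}$ is nonsingular.*

*(i) A $\sqrt n$-consistent solution exists.*

*(ii) Every such solution satisfies $\operatorname{pr}(\hat\beta_j=0\text{ for all }j>d_N)\to1$.*

*(iii) Every such solution satisfies*

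$$\sqrt n(A_{W11}+\Sigma_{11})\left\{\hat\beta_1-\beta_{01}+(A_{W11}+\Sigma_{11})^{-1}b_1\right\}\to_d N(0,B_{W11}).$$

*Remark 2.* Nonsingularity of $A_{W11}$ is automatic when $A_W$ is definite. It is also implicit in Johnson's statement, which inverts $A_{W11}+\Sigma_{11}$: for SCAD, $\Sigma_{11}=0$ when $n$ is large.

The next result shows that the theorem fails if any one of the three amendments is withdrawn.

**Proposition 1.** *Assume A1–A8.*

*(a) Under Q, if $d_N<d$ and one requires $\sigma_j=0$ when $\beta_j=0$, then no $\sqrt n$-consistent solution exists.*

*(b) Under Q, if $A_{W11}$ is singular, then no $\sqrt n$-consistent solution exists. This case can occur.*

*(c) For $d=1$ and $\beta_0=1$, there is a penalty satisfying Johnson's pointwise condition Q1 for which no $\sqrt n$-consistent solution satisfies (iii).*

## 4 Remarks

The ingredients of the proof are known. Subtracting a compensator is standard in the counting-process approach (Tsiatis, 1990), and Lin, Wei and Ying (1998) combined it with empirical processes. Nan et al. (2009) applied half-spaces and their convex hulls to this model. The value of an estimating function that is unbiased for every nuisance function is familiar from semiparametric theory (van der Vaart, 1998, Chapter 25).

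The candidate in part (i) is that of Johnson et al. (2008). Choosing the free signs to solve the remaining equations is the witness construction of Wainwright (2009); see Gauss and Nagler (2024) for set-valued penalized estimating equations. The mechanism in part (ii) goes back to Fan and Li (2001).

The saving comes from holding the estimated weight and risk-set mean fixed while the mean of the statistic is computed. The only function differentiated in that computation is the hazard $h$. The weight need not be predictable or asymptotically linear, and its limit need not be differentiable.

Our solutions are also approximate zero-crossings. Since the sequence in Lemma 1 below is arbitrary, $n^{-1/2}U_W$ is $O_p(1)$ uniformly on $n^{-1/2}$-neighbourhoods of $\beta_0$. By Q(ii), with probability tending to one, each $U^P_{Wj}$ with $j>d_N$ changes sign there as $\beta_j$ passes through zero. The other components are $o_p(\sqrt n)$ at a solution.

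## Appendix 1

### Regularity Conditions

We keep Johnson's numbering. Let $\mathcal N$ be a neighbourhood of $\beta_0$ and let $\mathcal D=(-\infty,\tau]\times\mathcal N$.

- **A1.** $F$ has a density $f$ on the real line, with $f'$ continuous and $f''$ bounded.
- **A2.** The triples $(\epsilon_i,C_i,X_i)$ are independent and identically distributed.
- **A3.** $\epsilon$ is independent of $(C,X)$.
- **A4.** $\|X\|\le c$ for a constant $c$.
- **A5.** The functions $s^{(k)}=ES^{(k)}$, $k=0,1$, are continuous on $\mathcal D$.
- **A6.** $s^{(0)}(\tau,\beta_0)>0$.
- **A7.** The variation of $W(\cdot,\beta)$ on $(-\infty,\tau]$ is $O_p(1)$ uniformly in $\beta\in\mathcal N$. Also, $\sup_{\mathcal D}|W-w|\to_p0$ for a bounded, continuous, nonrandom function $w(t,\beta)$.
- **A8.** $A_W$ exists, possibly as an improper integral, and is nonsingular.

Condition A3 spells out noninformative censoring in model (1). Conditions A5 and A7 are stated on the range of integration in (4). The variation bound in A7 must be understood as uniform in $n$. Finite variation for each $n$ would be no restriction, since $U_W(\beta)$ uses only $n$ values of $W$.

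Condition A1 implies that $f(t)\to0$ as $t\to-\infty$. Indeed, $F(t+s)-F(t-s)\ge2sf(t)-s^3\sup|f''|/3$ for $s>0$, and we may let $t\to-\infty$ and then $s\to0$. By A6 we can fix $\delta>0$ with $F(\tau+\delta)<1$. On $(-\infty,\tau+\delta]$ the hazard $h=f/(1-F)$ is therefore continuously differentiable and integrable, and it tends to zero at $-\infty$.

Johnson writes $A_W$ and $B_W$ as limits of averages over the uncensored residuals. By uniform consistency of $W$ and $\tilde X$, the law of large numbers and (A.2) below, those limits equal (4) whenever $\int_{-\infty}^\tau|h'|<\infty$. This holds under his form of A1, which places the errors on $[0,\infty)$.

## Appendix 2

### Proof of Theorem 1

We first deduce the theorem from the following lemma, and then prove the lemma.

**Lemma 1.** *Under A1–A8 there are random vectors $\xi_n\to_dN(0,B_W)$ such that, for every sequence $\hat\beta=\beta_0+O_p(n^{-1/2})$,*

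$$n^{-1/2}U_W(\hat\beta)=\xi_n+A_W\sqrt n(\hat\beta-\beta_0)+o_p(1).$$

For such a sequence put $u=\sqrt n(\hat\beta-\beta_0)$, $R=n^{-1/2}U_W(\hat\beta)$ and $\kappa_j=\sqrt n\,q_{\lambda_n}(|\hat\beta_j|)$. Then

$$n^{-1/2}U^P_{Wj}(\hat\beta)=R_j+\kappa_j\sigma_j,\qquad R=\xi_n+A_Wu+o_p(1)=O_p(1). \tag{A.1}$$

By Q, $\kappa_j\to_p0$ for $j\le d_N$ and $\kappa_j\to_p\infty$ for $j>d_N$.

*Part (i).* Take $u_1=-A_{W11}^{-1}\xi_{n1}$, and set the remaining components of $u$ to zero. For $j\le d_N$, both $R_j$ and $\kappa_j$ are $o_p(1)$. For $j>d_N$, the choice $\sigma_j=-R_j/\kappa_j$ lies in $[-1,1]$ with probability tending to one, and it solves the $j$th equation exactly.

*Part (ii).* At any solution, $\sigma_j=\{o_p(1)-R_j\}/\kappa_j\to_p0$ for $j>d_N$. But $|\sigma_j|=1$ whenever $\hat\beta_j\ne0$.

*Part (iii).* By (ii), the first $d_N$ equations give $A_{W11}u_1=-\xi_{n1}+o_p(1)$. The expression in (iii) equals $A_{W11}u_1+\Sigma_{11}u_1+\sqrt n\,b_1$, and its last two terms are $o_p(1)$ by Q(i). ∎

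### Proof of Lemma 1

Let $P$ denote expectation over a new observation, with all functions of the sample held fixed. Let $\mathbb P_n$ be the sample average and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Probabilities are outer probabilities where necessary. We use three general facts.

- **D1.** The indicators of open or closed half-spaces of a Euclidean space form a Donsker class. A Donsker class obeys the uniform law of large numbers (van der Vaart and Wellner, 1996, Sections 2.1, 2.5 and 2.6).
- **D2.** Uniformly bounded Donsker classes remain Donsker under symmetric convex hulls, uniform closure, pairwise sums, and multiplication by a fixed bounded measurable function (ibid., Section 2.10).
- **D3.** If random functions $\hat\phi$ lie in a fixed Donsker class, $P\phi_0^2<\infty$ and $P(\hat\phi-\phi_0)^2\to_p0$, then $\mathbb G_n(\hat\phi-\phi_0)\to_p0$ (van der Vaart, 1998, Lemma 19.24).

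If $k(t,x)$ is measurable, bounded or nonnegative, and zero for $t>\tau+\delta$, then

$$P\{\Delta k(T,X)\}=P\int_{-\infty}^Tk(t,X)h(t)\,dt. \tag{A.2}$$

Indeed, by A3, given $(C,X)$ both sides equal $\int_{-\infty}^{C-\beta_0^TX}k(t,X)f(t)\,dt$.

**Step 1: an exact identity.** Put $\theta=\hat\beta-\beta_0$, $a=\theta^TX$ and $e=T-a=Z-\hat\beta^TX$. After changing $\hat\beta$ on an event of vanishing probability, we may assume that $\hat\beta\in\mathcal N$ and $|a|\le\delta$. Write $\hat g=g_{\hat\beta}$ and $g_0(t,x)=I(t\le\tau)w(t)\{x-\bar x(t)\}$, and define

$$\hat\phi=\Delta\hat g(e,X)-\int_{-\infty}^{e}\hat g(t,X)h(t)\,dt,\qquad \phi_0=\Delta g_0(T,X)-\int_{-\infty}^{T}g_0(t,X)h(t)\,dt.$$

By the definition of $\tilde X$, we have $\sum_iI\{e_i(\hat\beta)\ge t\}\hat g(t,X_i)=0$ for every $t$. The integrals in $\hat\phi$ therefore sum to zero over the sample, and

$$n^{-1/2}U_W(\hat\beta)=\sqrt n\,\mathbb P_n\hat\phi=\mathbb G_n\hat\phi+\sqrt n\,P\hat\phi. \tag{A.3}$$

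By D1, D2 and A7, the quantities $\theta$, $\sup_{\mathcal D}\|S^{(k)}-s^{(k)}\|$ and $\sup_{\mathcal D}|W-w|$ tend to zero in probability. It suffices to prove the expansion along a further subsequence of any subsequence, so we may assume that they tend to zero almost surely. Then, by A4–A7, almost surely and for $\|x\|\le c$,

$$\hat g\text{ is eventually uniformly bounded, and }\ \hat g(t_n,x)\to g_0(t,x)\ \text{ whenever }t_n\to t\ne\tau. \tag{A.4}$$

**Step 2: the first term of (A.3).** Let $\|H\|_{BV}$ be the supremum of $|H|$ plus its total variation. This norm is submultiplicative. The $j$th component of $\hat g$ is $x_jH_0(t)-H_j(t)$, where

$$H_0(t)=I(t\le\tau)W(t,\hat\beta),\qquad H_j(t)=H_0(t)S^{(1)}_j(t,\hat\beta)/S^{(0)}(t,\hat\beta).$$

Both have norm $O_p(1)$. This follows from A7, from $\|S^{(1)}_j\|_{BV}\le2c$, and from the fact that $1/S^{(0)}$ increases on $(-\infty,\tau]$ to $1/S^{(0)}(\tau,\hat\beta)=O_p(1)$. Since $h$ is integrable, the primitives $\bar H_l(t)=\int_{-\infty}^tH_lh$, $l=0,j$, also have norm $O_p(1)$. In this notation,

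$$\hat\phi_j=\Delta X_jH_0(e)-\Delta H_j(e)-X_j\bar H_0(e)+\bar H_j(e). \tag{A.5}$$

A monotone $H$ with values in $[0,1]$ is within $1/m$ of $m^{-1}\sum_{l=1}^mI(H\ge l/m)$, an average of indicators of half-lines (possibly empty or the whole line). By the Jordan decomposition, D1 and D2, the class

$$\{H(Z-\beta^TX):\ \|H\|_{BV}\le K,\ \beta\in\mathbb R^d\}$$

is thus Donsker for every $K$. Given $\eta>0$, it follows from (A.5) and D2 that $\hat\phi_j$ lies in a fixed Donsker class with probability at least $1-\eta$ for all large $n$.

Since $\operatorname{pr}(\Delta=1,T=\tau)=0$, (A.4) and dominated convergence give $P\|\hat\phi-\phi_0\|^2\to0$. Adjoin $\phi_{0j}$ to the class, replace $\hat\phi_j$ by $\phi_{0j}$ on the exceptional event, and apply D3. As $\eta$ is arbitrary,

$$\mathbb G_n\hat\phi=\xi_n+o_p(1),\qquad\text{where }\xi_n=\mathbb G_n\phi_0.$$

**Step 3: the second term of (A.3).** Apply (A.2) to $k(t,x)=\hat g(t-\theta^Tx,x)$ and shift the variable of integration. This gives

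$$P\hat\phi=P\int_{-\infty}^\tau G(t)\{h(t+a)-h(t)\}\,dt,\qquad G(t)=I(e\ge t)\,\hat g(t,X).$$

Split the integral at a fixed point $L<\tau$. On $[L,\tau]$ we have $h(t+a)-h(t)=h'(t)X^T\theta+o(\|\theta\|)$ uniformly. Also, $P\{I(T\ge t)g_0(t,X)X^T\}=w(t)V(t)$ for $t\le\tau$. By (A.4) and bounded convergence, this part of the integral contributes

$$\left\{\int_L^\tau w(t)V(t)h'(t)\,dt\right\}\theta+o(\|\theta\|).$$

On $(-\infty,L)$, integrate by parts, using the primitive $\int_t^{t+a}h$ of $h(t+a)-h(t)$. The $j$th component of this part is at most $\|G_j\|_{BV}\,c\|\theta\|\sup_{t\le L+\delta}h(t)$ in absolute value. By Step 2, $\|G_j\|_{BV}$ has an $O_p(1)$ bound that depends neither on $L$ nor on the new observation. Letting $n\to\infty$ and then $L\to-\infty$, we obtain

$$\sqrt n\,P\hat\phi=A_W\sqrt n\,\theta+o_p(1).$$

**Step 4: the limit of $\xi_n$.** The function $\phi_0$ is bounded, and $P\phi_0=0$ by (A.2). For a fixed vector $v$, put $k=v^Tg_0$ and $J(t,x)=\int_{-\infty}^tk(s,x)h(s)\,ds$. Then $v^T\phi_0=\Delta k-J$, evaluated at $(T,X)$. Since $J(T,X)^2=2\int_{-\infty}^TkJh\,dt$, (A.2) gives $PJ^2=2P(\Delta kJ)$. Hence, by (A.2) once more,

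$$P(v^T\phi_0)^2=P(\Delta k^2)=v^TB_Wv.$$

The ordinary central limit theorem gives $\xi_n\to_dN(0,B_W)$. Substituting Steps 2 and 3 in (A.3) completes the proof. ∎

## Appendix 3

### Proof of Proposition 1

First, $B_W$ is positive definite. If $v^TB_Wv=0$, then $w(t)V(t)v=0$ for almost every $t\le\tau$ with $h(t)>0$. Where $h(t)=0$ the hazard is at a minimum, so $h'(t)=0$. Thus $A_Wv=0$, and $v=0$ by A8.

*Parts (a) and (b).* Suppose that a solution exists. It satisfies Theorem 1(ii), whose proof did not use $A_{W11}$.

In case (a), equation (A.1) then gives $R=o_p(1)$, and we choose $v\neq0$ orthogonal to the first $d_N$ columns of $A_W$. In case (b), it gives $R_j=o_p(1)$ for $j\le d_N$, and we choose $v\ne0$ supported on these coordinates with $v_1^TA_{W11}=0$.

In both cases $v^TR=o_p(1)$, and $v^TA_Wu=0$ with probability tending to one. Hence $v^T\xi_n=o_p(1)$, which contradicts $v^TB_Wv>0$.

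To see that case (b) occurs, take $\beta_0=(1,0)^T$, $\tau=1$ and $h(t)=\max(t,0)^3$. Let $X=\Gamma\zeta$, where $\Gamma$ is a rotation and $\zeta$ consists of two independent symmetric signs. Given $\zeta$, let $C-\beta_0^TX$ be uniform on $(2,3)$ if $\zeta_2=1$, and uniform on $(0,2)$ otherwise. Then

$$V(t)=s^{(0)}(t,\beta_0)\,\Gamma\operatorname{diag}\{1,\nu(t)\}\,\Gamma^T,$$

where $\nu(t)=\operatorname{var}(\zeta_2\mid T\ge t)$ is continuous, equals 1 for $t\le0$, and decreases strictly on $(0,1)$.

Let $\bar\nu$ be the average of $\nu$ under the measure $d\mu=s^{(0)}(t,\beta_0)h'(t)\,dt$ on $(0,1)$. Take $W=\nu-\bar\nu-\eta$ with $\eta>0$. Then

$$A_W=\Gamma\operatorname{diag}\left\{-\eta\int d\mu,\ \int(\nu-\bar\nu)^2d\mu-\eta\int\nu\,d\mu\right\}\Gamma^T.$$

For small $\eta$ the two eigenvalues have opposite signs, and A1–A8 hold for every $\Gamma$. The leading entry of $A_W$ changes sign as the angle of rotation runs from $0$ to $\pi/2$, so it vanishes at some angle.

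*Part (c).* Let $\rho\ge0$ be smooth, supported in $[1,2]$ and not identically zero. Take $\lambda_n=n^{-1/4}$ and

$$q_{\lambda_n}(x)=q^{\mathrm{SCAD}}_{\lambda_n}(x)+n^{-1/2}\rho\{\sqrt n(x-1)\}.$$

The added term vanishes on $[0,1]$. At each fixed $x$, it and its derivative are zero for all large $n$. Thus Q1 holds, as it does for SCAD, and $b_1=\Sigma_{11}=0$ eventually.

By Lemma 1, any $\sqrt n$-consistent solution satisfies

$$A_Wu+\rho(u)=-\xi_n+o_p(1)\to_dN(0,B_W).$$

If (iii) held, $u$ would converge in distribution to a nondegenerate centred normal variable $u^*$. Then $A_Wu^*+\rho(u^*)$ would have mean zero, whereas its mean is $E\rho(u^*)>0$. ∎

## References

Fan, J. and Li, R. (2001) "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties," *Journal of the American Statistical Association*, **96**, 1348–1360.

Gauss, J. and Nagler, T. (2024) "Asymptotics for Estimating a Diverging Number of Parameters – With and Without Sparsity," arXiv:2411.17395.

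Johnson, B. A. (2008) "Variable Selection in Semiparametric Linear Regression With Censored Data," *Journal of the Royal Statistical Society, Ser. B*, **70**, 351–370. Condition numbers refer to the author's manuscript.

Johnson, B. A. (undated) "Correction to 'Variable Selection in Semiparametric Linear Regression With Censored Data'," manuscript, web1.sph.emory.edu/users/bajohn3/pubs/aftvs_correction_r1.pdf.

Johnson, B. A., Lin, D. Y. and Zeng, D. (2008) "Penalized Estimating Functions and Variable Selection in Semiparametric Regression Models," *Journal of the American Statistical Association*, **103**, 672–680.

Lin, D. Y., Wei, L. J. and Ying, Z. (1998) "Accelerated Failure Time Models for Counting Processes," *Biometrika*, **85**, 605–618.

Nan, B., Kalbfleisch, J. D. and Yu, M. (2009) "Asymptotic Theory for the Semiparametric Accelerated Failure Time Model With Missing Data," *The Annals of Statistics*, **37**, 2351–2376.

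Strawderman, R. L. (2005) "The Accelerated Gap Times Model," *Biometrika*, **92**, 647–666.

Tsiatis, A. A. (1990) "Estimating Regression Parameters Using Linear Rank Tests for Censored Data," *The Annals of Statistics*, **18**, 354–372.

van der Vaart, A. W. (1998) *Asymptotic Statistics*. Cambridge: Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes*. New York: Springer.

Wainwright, M. J. (2009) "Sharp Thresholds for High-Dimensional and Noisy Sparsity Recovery Using $\ell_1$-Constrained Quadratic Programming (Lasso)," *IEEE Transactions on Information Theory*, **55**, 2183–2202.

Ying, Z. (1993) "A Large Sample Study of Rank Estimation for Censored Regression Data," *The Annals of Statistics*, **21**, 76–99.
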